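# A short proof of the superlinear rate of convergence of the conjugate gradient method in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conjugate gradient method is considered for strictly positive operators $\lambda I+L$, where $\lambda>0$ and $L$ is a self-adjoint Hilbert–Schmidt operator. A short, self-contained proof is given for the superlinear estimate of Axelsson and Karátson in terms of the K-condition number $K$. It consists of computing the trace and determinant of one matrix formed from the errors. In the norm minimized by the method, it bounds the relative error by $(K^{1/k}-1)^{k/2}$ for every $k\ge1$, which contains their estimate.

## 1 Introduction

The conjugate gradient method (CGM) of Hestenes and Stiefel [8] converges superlinearly for positive definite compact perturbations of the identity [7, 11]. For matrices this can be measured by the K-condition number, which compares the arithmetic and geometric means of the eigenvalues [1, 2, 9]. Axelsson and Karátson [3, Theorem 8] carried such an estimate over to Hilbert–Schmidt perturbations of the identity. Their theorem leads to mesh independent rates for elliptic problems [10]; see also [4].

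Our aim is to prove this theorem, with its original hypotheses and constants, by a simpler argument. The sublinear estimates of [3] are a separate matter and are not treated here.

The proof uses only the minimizing property of the CGM and the inequalities of Jensen, Bessel and the means. Its basis is that the errors $e_0,\dots,e_k$ are orthogonal with respect to the operator, while the vectors
$$e_0-e_1,\quad \dots,\quad e_{k-1}-e_k,\quad e_k$$
are orthogonal in the space itself. Hence the trace and determinant of the operator on their span can be read off at once, and comparing the two gives the estimate.

Section 2 describes the earlier arguments, and Section 3 contains the proof.

## 2 The superlinear estimates in $\mathbb R^n$

Let $B$ be self-adjoint and positive definite. We work in the inner product in which the CGM for $Bx=b$ minimizes the error. (For a preconditioned system $B=C^{-1}A$ this is the energy inner product of $A$.) Thus the errors satisfy $e_k=P_k(B)e_0$ for some $P_k\in\pi_k^1$, and
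$$\|e_k\|=\min_{P\in\pi_k^1}\|P(B)e_0\|, \tag{1}$$
where $\pi_k^1$ is the set of polynomials of degree at most $k$ with $P(0)=1$. In $\mathbb R^n$ the K-condition number is $K=(\frac1n\operatorname{tr}B)^n/\det B$.

The following two results serve only for comparison and are not used later. Details of [2] and [9] beyond those reported in [3] are given from memory.

**(a) The estimate of the error**

**Theorem 1** (Axelsson and Kaporin [2]). *For even $k$ with $3\ln K\le k<n$ we have $\|e_k\|\le(3\ln K/k)^{k/2}\|e_0\|$.*

Here one orders the eigenvalues and inserts into (1) the polynomial that vanishes at the $k/2$ smallest and the $k/2$ largest. The roots are paired, each quadratic factor is bounded, and the product is compared with $K$. This gives $(K^{2/k}-1)^{k/2}$. The Hilbert space proof in [3] applies this argument to the first $n$ eigenvalues, estimates the polynomial separately on the remaining ones, and lets $n\to\infty$.

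**(b) The estimate of the residual**

**Theorem 2** (Kaporin [9], see also [1]). *For $1\le k<n$ we have $\langle Be_k,e_k\rangle\le(K^{1/k}-1)^k\langle Be_0,e_0\rangle$.*

Here the recurrences of the CGM are used to express the trace and determinant of the Lanczos matrix. The result bounds the residual. To reach the error, one can apply it to a second iteration started from $B^{-1/2}e_0$ and then use (1). The passage to infinite dimensions is a further step.

Theorem 2 is the closest predecessor of our argument. The idea of comparing a trace with a determinant, and the form of the resulting bound, are Kaporin's. Our simplification is the choice of the orthogonal system above, whose last member is the error itself. With this choice no recurrences, second iteration or trial polynomial are needed, and the eigenvalues need not be ordered.

## 3 The superlinear phase in Hilbert space

Let $H$ be a real Hilbert space and
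$$B=\lambda I+L,\qquad Lu=\sum_{i=1}^\infty\mu_i\langle u,v_i\rangle v_i, \tag{2}$$
where $\lambda>0$ and $(v_i)$ is an orthonormal sequence. That is, $L$ is a compact self-adjoint operator with eigenvalues $\mu_i\to0$, repeated according to multiplicity and listed in any order. The errors $e_k$ of the CGM are again characterized by (1).

**Theorem 3.** *Assume that $\lambda_i:=\lambda+\mu_i>0$ for all $i$ and that $\sum_i\mu_i^2<\infty$. Put*
$$K_n=\Big(\frac1n\sum_{i=1}^n\lambda_i\Big)^n\Big(\prod_{i=1}^n\lambda_i\Big)^{-1},\qquad K=\sup_n K_n,\qquad \alpha=\inf_i\frac{\lambda_i}{\lambda}.$$

*(i) $K$ is finite, and*
$$K\le\exp\Big(\frac1{2\alpha\lambda^2}\sum_{i=1}^\infty\mu_i^2\Big).$$

*(ii) For every $k\ge1$,*
$$\|e_k\|\le\big(K^{1/k}-1\big)^{k/2}\|e_0\|. \tag{3}$$
*In particular, if $k\ge3\ln K$, then*
$$\|e_k\|\le\Big(\frac{3\ln K}{k}\Big)^{k/2}\|e_0\|. \tag{4}$$

Part (i), together with (4) for even $k$, is Theorem 8 of [3].

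**Proof.** Dividing $B$ by $\lambda$ does not change $e_k$, $K_n$, $\alpha$ or $\mu_i/\lambda$, so let $\lambda=1$. Since $\lambda_i\to1$, we have $0<\alpha\le1$, and $\langle Bu,u\rangle\ge\alpha\|u\|^2$. We use the convex function
$$\varphi(t)=t-1-\ln t\ \ge\ \varphi(1)=0\qquad(t>0).$$

(i) Let $m_n$ be the arithmetic mean of $\lambda_1,\dots,\lambda_n$. By the definition of $K_n$,
$$\ln K_n=\sum_{i=1}^n\varphi(\lambda_i)-n\varphi(m_n)=\sum_{i=1}^n\varphi(\lambda_i/m_n).$$
The first expression gives $\ln K\le\sum_i\varphi(\lambda_i)$. Since $m_n\to1$, the second gives $\ln K\ge\sum_{i\le l}\varphi(\lambda_i)$ for every $l$. Hence
$$\ln K=\sum_{i=1}^\infty\varphi(\lambda_i). \tag{5}$$
Now (i) follows from $\varphi(t)=\int_1^t\frac{s-1}{s}\,ds\le\frac{(t-1)^2}{2\alpha}$, valid for $t\ge\alpha$.

(ii) We may assume $e_k\ne0$. Then $e_0,\dots,e_k$ are all nonzero by (1).

*(a) Trace and determinant.* Let $W_j=\operatorname{span}\{Be_0,\dots,B^je_0\}$. Property (1) means that $e_j\in e_0+W_j$ and $e_j\perp W_j$. Put
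$$d_j=e_j-e_{j+1}\quad(0\le j<k),\qquad d_k=e_k.$$
For $i<j\le k$, both $Be_i$ and $d_i$ lie in $W_j$, so they are orthogonal to $e_j,\dots,e_k$. Therefore
$$\langle Be_i,e_j\rangle=0,\qquad\langle d_i,d_j\rangle=0\qquad(i\ne j).$$
In particular, the $e_j$ are linearly independent, so the $d_j$ are nonzero. Write $\rho_j=\langle Be_j,e_j\rangle$ and $\delta_j=\|d_j\|^2$.

The $d_j$ arise from the $e_j$ by a triangular transformation with unit diagonal. Hence the matrix $(\langle Bd_i,d_j\rangle)$ has determinant $\rho_0\cdots\rho_k$. Its diagonal entries are $\rho_0+\rho_1,\dots,\rho_{k-1}+\rho_k,\rho_k$. Thus the matrix $T$ of $B$ in the orthonormal system $d_j/\|d_j\|$ satisfies
$$\det T=\prod_{j=0}^k\frac{\rho_j}{\delta_j},\qquad \operatorname{tr}T=\sum_{j=0}^k\frac{\rho_j}{\delta_j}+\sum_{j=1}^k\frac{\rho_j}{\delta_{j-1}}. \tag{6}$$

*(b) Comparison with $K$.* Diagonalize $T$. Its eigenvalues are $\theta_j=\langle By_j,y_j\rangle$ for some orthonormal vectors $y_0,\dots,y_k$. By (2), $\theta_j$ is a convex combination of the $\lambda_i$, with weights $\langle y_j,v_i\rangle^2$, and of the number $1$. Jensen's inequality, Bessel's inequality and (5) give
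$$\operatorname{tr}T-\ln\det T-(k+1)=\sum_{j=0}^k\varphi(\theta_j)\le\sum_{i=1}^\infty\varphi(\lambda_i)\sum_{j=0}^k\langle y_j,v_i\rangle^2\le\ln K. \tag{7}$$

*(c) The estimate.* Let $g$ be the geometric mean of the numbers $\rho_j/\delta_j$ $(1\le j\le k)$, and let $\sigma=(\delta_k/\delta_0)^{1/k}$. Then the numbers $\rho_j/\delta_{j-1}$ $(1\le j\le k)$ have geometric mean $g\sigma$. By (6), (7) and the inequality of the arithmetic and geometric means,
$$
\begin{aligned}
\ln K&\ge\varphi(\rho_0/\delta_0)+k\,(g+g\sigma-1-\ln g)\\
&=\varphi(\rho_0/\delta_0)+k\,\varphi(g+g\sigma)+k\ln(1+\sigma)\ \ge\ k\ln(1+\sigma).
\end{aligned}
\tag{8}
$$
Thus $\sigma\le K^{1/k}-1$. Since $\|e_k\|^2=\delta_k=\sigma^k\delta_0$ and $\delta_0\le\delta_0+\dots+\delta_k=\|e_0\|^2$, this proves (3). Finally, (4) follows because $\exp x-1\le3x$ for $0\le x\le1/3$. $\square$

**Remark 1.** The orthogonality relations in (a) are those of Hestenes and Stiefel [8], and (7) is a case of Peierls' trace inequality. The expression on the left of (7) is, up to a constant, the potential used by Byrd and Nocedal [6] for quasi-Newton methods. It is also the log-determinant divergence, which Bock and Andersen [5] apply to preconditioning and relate to the K-condition number.

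**Remark 2.** If the CGM is run so as to minimize $\langle Be_k,e_k\rangle$, then Theorem 3 holds in the norm $\langle Bu,u\rangle^{1/2}$. Indeed, $\langle Bu,v\rangle$ is an equivalent inner product in which $L$ is self-adjoint with the same eigenvalues.

**Example.** The proof also shows that little is lost in (3) when $k$ is large compared with $\ln K$. (Kaporin [9] shows the sharpness of the residual estimate.)

Fix $k\ge1$ and $0<\sigma<1$. In $\ell^2$ choose orthogonal vectors $d_0,\dots,d_k$ with $\|d_j\|^2=\sigma^j$, and put $e_j=d_j+\dots+d_k$. Define $B$ as an operator on their span by
$$\langle Be_i,e_j\rangle=0\quad(i\ne j),\qquad\rho_0=1,\qquad\rho_j=\frac{\sigma^j}{1+\sigma}\quad(1\le j\le k),$$
and let $B=I$ on the orthogonal complement. Then $B$ is positive definite and $B-I$ has finite rank.

For $i<k$, the vector $Be_i$ is a combination of $d_{i-1}$ and $d_i$ (with $d_{-1}=0$), and its coefficient at $d_i$ is nonzero. By induction, $W_j=\operatorname{span}\{d_0,\dots,d_{j-1}\}$ for $j\le k$. Hence the $e_j$ are the errors of the CGM started from $e_0$.

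Equality holds throughout (7) and (8), so $\sigma=K^{1/k}-1$ and
$$\frac{\|e_k\|^2}{\|e_0\|^2}=\frac{\sigma^k}{1+\sigma+\dots+\sigma^k}\ge(1-\sigma)\big(K^{1/k}-1\big)^k.$$
Thus (3) is attained up to the factor $\sqrt{1-\sigma}$, which tends to $1$ as $\sigma\to0$.

## 4 Conclusions

For strictly positive operators $\lambda I+L$ with $\lambda>0$ and $L$ self-adjoint and Hilbert–Schmidt, the superlinear estimate of [3] follows from the trace and determinant of a single matrix of order $k+1$. The argument is carried out directly in Hilbert space and quotes no finite-dimensional convergence theorem. It also removes the restriction to even $k$ and gives the sharper bound (3).
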